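# On Sharp Lipschitz Stability of the Ishikawa Proximal Point Algorithm for Consistent Problems Over Admissible CAT(1) Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the Ishikawa-type proximal point algorithm of Wairojjana and Saipara depends on its starting point. Its steps are not nonexpansive. We prove that, in an admissible complete CAT(1) space with a nonempty solution set Ω, every step is nonexpansive for a weighted distance modelled on the hyperbolic metric of the hemisphere. Hence all iterates, and the Δ-limit when it exists, are locally Lipschitz in the starting point $x$ with the optimal constant $\sec d(x,\Omega)$. We also determine all $C^2$ penalties with positive derivative whose proximal points obey this bound. Applications concern the propagation of errors and, for constant parameters, a last-iterate rate and strong convergence for symmetric data on Hilbert spheres.

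**Keywords.** Proximal point algorithm; Ishikawa iteration; CAT(1) space; Resolvent; Lipschitz stability

**MSC.** 47H09; 47J25; 52A41; 53C23

## 1. Introduction

A self-mapping $T$ of a metric space $(X,d)$ is nonexpansive if $d(Tx,Ty)\le d(x,y)$ for all $x,y\in X$. We write $F(T)$ for its fixed point set. Ishikawa's iteration [8] approximates fixed points by two successive averagings, and the proximal point algorithm [17] approximates minimizers of a convex function by iterating its resolvent. Bačák [2] extended the latter to CAT(0) spaces. There, quadratic resolvents are nonexpansive [10], and so are geodesic averages of nonexpansive mappings. Two runs of an algorithm built from these operations therefore never move apart.

In 2016, Kimura and Kohsaka [12] defined the resolvent of a proper lower semicontinuous convex function $g$ on an admissible complete CAT(1) space by

$$R_\lambda x=\operatorname*{argmin}_{y\in X}\Big[g(y)+\frac1\lambda\tan d(y,x)\sin d(y,x)\Big].\tag{1.1}$$

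The resulting proximal point algorithm was studied in [6, 13] and combined with a Mann step in [16].

In 2020, Wairojjana and Saipara [18] considered two nonexpansive mappings $T_1,T_2$ and the scheme

$$\begin{cases}z_n=R_{\lambda_n}x_n,\\ y_n=(1-\beta_n)x_n\oplus\beta_nT_1z_n,\\ x_{n+1}=(1-\alpha_n)x_n\oplus\alpha_nT_2y_n.\end{cases}\tag{1.2}$$

Under conditions recalled in Lemma 2.5, they obtained Δ-convergence to a point of

$$\Omega=F(T_1)\cap F(T_2)\cap\operatorname{argmin}g.$$

The proof of [18, Lemma 3.5] treats $R_\lambda$ as nonexpansive. In positive curvature this is false, and geodesic averaging can expand distances too. Since (1.2) repeats these operations infinitely often, the following question arises.

*Can the algorithm amplify a small change of $x_1$ without bound? If not, what is the largest possible amplification?*

We show that, if $X$ is admissible and $\Omega\ne\emptyset$, any two runs with the same parameters satisfy

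$$\sin\frac{d(x_n,x_n')}2\le\frac{\sin\big(d(x_1,x_1')/2\big)}{\sqrt{\cos d(x_1,\Omega)\cos d(x_1',\Omega)}}\qquad(n\ge1).\tag{1.3}$$

The same bound holds for their Δ-limits, and for these equality can occur. Thus the worst case for infinitely many steps is the same as for one metric projection. If $\Omega=\emptyset$, the amplification can grow exponentially.

The reason for (1.3) is that, for $q,q'\in\Omega$, no step of (1.2) increases

$$\delta_{q,q'}(x,x')=\frac{2\sin\big(d(x,x')/2\big)}{\sqrt{\cos d(x,q)\cos d(x',q')}}.\tag{1.4}$$

On the open hemisphere with pole $q$ we have $\delta_{q,q}=2\sinh(\rho/2)$, where $\rho$ is the distance of the hemisphere model of hyperbolic space. We also replace $\tan t\sin t$ in (1.1) by an arbitrary $C^2$ penalty $\varphi$ with $\varphi'>0$. We prove that proximal points always obey the bound (1.3) if and only if

$$\Big|\sin t\cos t\,\frac{\varphi''(t)}{\varphi'(t)}-1\Big|\le\sin t\qquad(0<t<\pi/2).\tag{H}$$

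The closest earlier results are the following.

- Kimura and Kohsaka [12, 13] proved that $R_\lambda$ is quasi-nonexpansive and spherically nonspreading. We use their variational inequality.
- Metric projections are Lipschitz under a diameter bound [1]. Lauster and Luke [14] treat proximal splitting through estimates at fixed points that allow a small violation of nonexpansiveness. These results do not bound the Lipschitz constants of long compositions.
- Up to a constant factor, $\delta_{q,q}^2$ is the function in the maximum principle of Jäger and Kaul [9] for harmonic maps. Relatives of it appear in [4, 11, 19]. For manifolds and $q=q'$, our Lemma 3.3 is the case of geodesics in that principle.
- Our proof of Lemma 3.3 lifts to the Euclidean cone, a device also used by Espínola García and Tingley [7]. Conformal changes from positive to negative curvature bounds were studied by Lytchak and Stadler [15].

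To our knowledge, the estimate for resolvents, the bound (1.3) and the criterion (H) are new.

## 2. Preliminaries

We refer to [5] for CAT(κ) spaces. The point $(1-\alpha)x\oplus\alpha y$ lies on the segment $[x,y]$ at distance $\alpha d(x,y)$ from $x$.

**Definition 2.1.** A CAT(1) space is *admissible* if all its distances are less than $\pi/2$.

In Sections 2 and 3, $X$ is an admissible complete CAT(1) space. We put

$$\sigma(x,y)=2\sin\frac{d(x,y)}2,\qquad h_q(x)=\cos d(x,q).$$

Then $\sigma$ is a metric and $\sigma^2=2-2\cos d$. For $z\ne y$ we put

$$p(x;z,y)=\frac{\cos d(x,y)-\cos d(x,z)\cos d(z,y)}{\sin d(z,y)}.$$

**Definition 2.2.** A sequence $\{u_n\}$ *Δ-converges* to $z$ if, for every subsequence, $z$ is the unique minimizer of $y\mapsto\limsup_i d(u_{n_i},y)$.

**Lemma 2.3.** *The following statements hold.*

1. ([13, Lemma 2.1]) *If $\gamma$ is the unit speed geodesic from $z$ to $y$, $D=d(z,y)>0$ and $0\le s\le D$, then*
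$$h_x(\gamma(s))\ge\frac{h_x(z)\sin(D-s)+h_x(y)\sin s}{\sin D}=h_x(z)\cos s+p(x;z,y)\sin s.\tag{2.1}$$
2. ([5, II.1.11]) *For every quadrilateral in $X$ there are four points of $S^2$ with the same four side lengths and with diagonals at least as long.*
3. ([5, I.5.10, II.3.14]) *The Euclidean cone over $X$, with distance given by*
$$|[x,a]-[y,b]|^2=(a-b)^2+ab\,\sigma(x,y)^2,$$
*is CAT(0). The midpoint of $[x,1]$ and $[y,1]$ is $[\frac12x\oplus\frac12y,\ \cos(d(x,y)/2)]$.*

**Lemma 2.4** ([12]). *If $g:X\to(-\infty,\infty]$ is proper, lower semicontinuous and convex, then (1.1) defines a single-valued mapping $R_\lambda:X\to X$ for each $\lambda>0$.*

**Lemma 2.5** ([18, Theorem 3.2]). *Let $g$ be as in Lemma 2.4 and let $T_1,T_2$ be nonexpansive. If $\Omega\ne\emptyset$, $\alpha_n,\beta_n\in[a_1,a_2]\subset(0,1)$ and $\inf\lambda_n>0$, then (1.2) Δ-converges to a point of $\Omega$.*

**Definition 2.6.** A *penalty* is a continuous function $\varphi$ on $[0,\pi/2)$ which is $C^2$ with $\varphi'>0$ on $(0,\pi/2)$. A *proximal point* of $x$ is a minimizer of $\lambda g+\varphi(d(\cdot,x))$.

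For a penalty $\varphi$, put $\psi(t)=\varphi'(t)/\tan t$ and $\Phi(c)=\varphi(\arccos c)$. Then $\Phi'(\cos t)=-\psi(t)/\cos t$, and (H) is equivalent to

$$|\psi'(t)/\psi(t)|\le\sec t.\tag{2.2}$$

Under (H), $\psi$ extends continuously to $0$ with $\psi(0)>0$, so $\Phi$ is $C^1$ on $(0,1]$.

The following table checks (H) for some common penalties.

| $\varphi(t)$ | $\cos t\cdot\psi'(t)/\psi(t)$ | (H) |
|---|---|---|
| $\tan t\sin t$ | $\sin^3t/(1+\cos^2t)$ | holds |
| $-\log\cos t$ | $0$ | holds |
| $1-\cos t$ | $-\sin t$ | holds |
| $t^2$ | $\cos t/t-1/\sin t\in[-\sin t,0]$ | holds |
| $\tan^2t$ | $2\sin t$ | fails |

## 3. Main Results

We begin with an inequality for four points.

**Lemma 3.1.** *Let $x,z,z',x'\in X$ with $z\ne z'$. Put*

$$t=d(x,z),\quad t'=d(x',z'),\quad C=\cos t,\quad C'=\cos t',$$
$$p=p(x;z,z'),\quad p'=p(x';z',z),\quad m=pC'+p'C.$$

*Then the following hold.*

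1. $CC'\sigma(z,z')^2\le\sigma(x,x')^2+2\max\{m,0\}$.
2. *If $\varphi$ satisfies (H) and $\psi(t)p/C+\psi(t')p'/C'\le0$, then $CC'\sigma(z,z')^2\le\sigma(x,x')^2$.*

*Proof.* Apply Lemma 2.3(2) to the quadrilateral $x,z,z',x'$. This preserves $t$, $t'$, $d(x,x')$ and $D=d(z,z')$, and it does not increase $p$ or $p'$. So we may assume that the four points lie in $S^2\subset\mathbb R^3$.

Let $e$ be the unit tangent at $z$ towards $z'$, let $e'$ be the unit tangent at $z'$ towards $z$, and let $\mathbf n$ be a unit normal to $z$ and $z'$. With $S=\sin t$ and $S'=\sin t'$, we have

$$x=Cz+pe+\nu\mathbf n,\qquad x'=C'z'+p'e'+\nu'\mathbf n,\tag{3.1}$$

where $p^2+\nu^2=S^2$ and $p'^2+\nu'^2=S'^2$. Moreover,

$$\langle e,z'\rangle=\langle e',z\rangle=\sin D,\qquad\langle e,e'\rangle=-\cos D.$$

Put $\eta=1-\cos(t-t')=1-CC'-SS'$. Expanding $\langle x,x'\rangle$ gives

$$\tfrac12\big[\sigma(x,x')^2-CC'\sigma(z,z')^2\big]=\eta+(SS'-\nu\nu')+pp'\cos D-m\sin D.\tag{3.2}$$

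By the Cauchy–Schwarz inequality, $SS'-\nu\nu'\ge|pp'|$. This proves (1).

For (2), we may assume that $m>0$ and, by symmetry, that $p>0$. The hypothesis then forces $b:=-p'>0$, and $k:=pC'/(bC)$ satisfies

$$1<k\le\psi(t')/\psi(t).$$

Let $u(t)=\int_0^t\sec s\,ds$, so that $\cosh u(t)=\sec t$ and $\sinh u(t)=\tan t$. By (2.2), $\log k\le|u(t)-u(t')|$. Therefore

$$m^2=2pb\,CC'(\cosh\log k-1)\le2pb\,CC'\Big(\frac{1-SS'}{CC'}-1\Big)=2pb\,\eta.$$

It follows that

$$m\sin D+pb\cos D\le\sqrt{m^2+p^2b^2}\le pb+\eta.$$

Since $SS'-\nu\nu'\ge pb$, the right side of (3.2) is nonnegative. □

**Lemma 3.2.** *Let $\varphi$ satisfy (H), let $g$ be proper and convex, and let $\lambda>0$. If $z,z'$ are proximal points of $x,x'$, then*

$$\cos d(x,z)\cos d(x',z')\,\sigma(z,z')^2\le\sigma(x,x')^2.\tag{3.3}$$

*Moreover, $\delta_{q,q'}(z,z')\le\delta_{q,q'}(x,x')$ for all $q,q'\in\operatorname{argmin}g$.*

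*Proof.* We first derive the variational inequality as in [13, Lemma 3.1]. Put $t=d(x,z)$ and $C=\cos t$. Let $y\ne z$ satisfy $g(y)<\infty$, and put $D=d(z,y)$. Compare $z$ with the point at distance $s$ from $z$ on $[z,y]$. Since $g$ is convex and $\Phi$ is decreasing, (2.1) gives

$$\Phi(C)\le\frac{\lambda s}D\big(g(y)-g(z)\big)+\Phi\big(C\cos s+p(x;z,y)\sin s\big).$$

Differentiating at $s=0$, we obtain

$$\frac{\psi(t)}C\,p(x;z,y)\le\frac\lambda D\big(g(y)-g(z)\big).\tag{3.4}$$

If $z\ne z'$, add (3.4) with $y=z'$ to the corresponding inequality for $x',z'$ with $y=z$. The sum is the hypothesis of Lemma 3.1(2), so (3.3) follows. For $z=z'$ it is trivial.

Taking $y=q$ in (3.4) gives

$$h_q(x)\le\cos d(x,z)\,h_q(z),\tag{3.5}$$

and this also holds if $q=z$. The last assertion follows from (3.3), (3.5) and the analogue of (3.5) for $x',z',q'$. □

**Lemma 3.3.** *For all $q,q',x,x',y,y'\in X$ and $\alpha\in[0,1]$,*

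$$\delta_{q,q'}\big((1-\alpha)x\oplus\alpha y,\ (1-\alpha)x'\oplus\alpha y'\big)\le\max\{\delta_{q,q'}(x,x'),\ \delta_{q,q'}(y,y')\}.$$

*Proof.* Let $w,w'$ be the midpoints of $[x,y]$ and $[x',y']$. Put $c=\cos(d(x,y)/2)$ and $c'=\cos(d(x',y')/2)$. The metric of the CAT(0) cone is convex, so Lemma 2.3(3) gives

$$2\sqrt{cc'}\,\sigma(w,w')\le\sigma(x,x')+\sigma(y,y').$$

By (2.1), $2c\,h_q(w)\ge h_q(x)+h_q(y)$, and similarly for $w'$ and $q'$. The Cauchy–Schwarz inequality now yields

$$\delta_{q,q'}(w,w')\le\frac{\sigma(x,x')+\sigma(y,y')}{\sqrt{h_q(x)h_{q'}(x')}+\sqrt{h_q(y)h_{q'}(y')}}.$$

The right side is at most the stated maximum. Repeated bisection proves the lemma for dyadic $\alpha$, and continuity gives the general case. □

**Lemma 3.4.** *Let $\{u_n\}$ and $\{u_n'\}$ Δ-converge to $z$ and $z'$. Suppose that $\inf h_q(u_n)>0$, $\inf h_{q'}(u_n')>0$ and $\delta_{q,q'}(u_n,u_n')\le M$ for all $n$. Then $\delta_{q,q'}(z,z')\le M$.*

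*Proof.* We claim that

$$\limsup_n p(u_n;z,y)\le0\qquad(y\ne z).\tag{3.6}$$

Take any subsequence along which $h_z(u_n)\to c$ and $p(u_n;z,y)\to p$. Definition 2.2 and (2.1) give $c\ge c\cos s+p\sin s$ for all small $s>0$. Hence $p\le0$, which proves (3.6). The same holds for $\{u_n'\}$ and $z'$.

We may assume that $z\ne z'$. Pass to a subsequence along which

$$h_z(u_n)\to c,\quad h_{z'}(u_n')\to c',\quad h_q(u_n)\to a,\quad h_{q'}(u_n')\to a'.$$

By (3.6), $0<a\le c\,h_q(z)$ and $0<a'\le c'h_{q'}(z')$. Lemma 3.1(1) and (3.6) then give

$$cc'\sigma(z,z')^2\le\liminf_n\sigma(u_n,u_n')^2\le M^2aa'\le M^2cc'\,h_q(z)h_{q'}(z').$$

Dividing by $cc'h_q(z)h_{q'}(z')$ finishes the proof. □

For a nonempty set $A\subset X$, let $\mathcal N(A)$ be the class of mappings $U:X\to X$ which fix every point of $A$ and satisfy

$$\delta_{q,q'}(Ux,Ux')\le\delta_{q,q'}(x,x')\qquad(x,x'\in X,\ q,q'\in A).$$

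**Theorem 3.5.** *Let $A$ be a nonempty subset of an admissible complete CAT(1) space $X$.*

1. *Every $U\in\mathcal N(A)$ satisfies $d(Ux,q)\le d(x,q)$ for $q\in A$, and*
$$\sigma(Ux,Ux')\le\frac{\sigma(x,x')}{\sqrt{\cos d(x,A)\cos d(x',A)}}.\tag{3.7}$$
2. *$\mathcal N(A)$ contains every nonexpansive mapping $T$ with $A\subset F(T)$.*
3. *Let $\varphi$ satisfy (H), and let $g$ be proper and convex with $A\subset\operatorname{argmin}g$. If every point has a proximal point, then the resulting mapping belongs to $\mathcal N(A)$. This applies to (1.1) when $g$ is also lower semicontinuous.*
4. *$\mathcal N(A)$ is closed under composition, under the averages $(1-\alpha)U\oplus\alpha V$, and under pointwise Δ-limits of sequences.*

*Proof.* We have $\delta_{q,q}(x,q)^2=2/h_q(x)-2$ and $Uq=q$, which gives the first claim in (1). Also,

$$\sigma(Ux,Ux')\le\delta_{q,q'}(Ux,Ux')\le\delta_{q,q'}(x,x').$$

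Taking the infimum over $q$ and $q'$ separately gives (3.7).

For (2), note that $T$ does not increase $\sigma$ and does not decrease $h_q$ or $h_{q'}$.

For (3), the proximal point is unique by (3.3), and the points of $A$ are fixed by (3.5). Now apply Lemma 3.2. The last sentence follows from Lemma 2.4 and the table in Section 2.

In (4), closure under composition is immediate, and closure under averages is Lemma 3.3. Closure under Δ-limits follows from Lemma 3.4, whose lower bounds hold by (1). □

We can now answer the question of Section 1.

**Theorem 3.6.** *Let $X$ be an admissible complete CAT(1) space, let $g$ be proper, lower semicontinuous and convex, and let $T_1,T_2$ be nonexpansive with $\Omega\ne\emptyset$. Let $\{x_n\}$ and $\{x_n'\}$ be generated by (1.2) with the same parameters $\alpha_n,\beta_n\in[0,1]$ and $\lambda_n>0$. Then the following hold.*

1. *The sequence $\sigma(x_n,x_n')\big/\sqrt{\cos d(x_n,\Omega)\cos d(x_n',\Omega)}$ is nonincreasing. In particular, (1.3) holds and*
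$$\limsup_{x_1'\to x_1}\ \sup_n\frac{d(x_n,x_n')}{d(x_1,x_1')}\le\sec d(x_1,\Omega).$$
2. *If both sequences Δ-converge, then their limits satisfy (1.3) in place of $x_n,x_n'$.*
3. *Under the conditions of Lemma 2.5, the mapping $Qx_1=\Delta\text{-}\lim x_n$ is a locally Lipschitz retraction of $X$ onto $\Omega$, and $Q\in\mathcal N(\Omega)$.*

*Proof.* We have $x_{n+1}=W_nx_n$, where

$$W_n=(1-\alpha_n)I\oplus\alpha_nT_2\big((1-\beta_n)I\oplus\beta_nT_1R_{\lambda_n}\big).\tag{3.8}$$

By Theorem 3.5, $W_n\in\mathcal N(\Omega)$. Hence $\delta_{q,q'}(x_n,x_n')$ is nonincreasing for all $q,q'\in\Omega$. Taking the infimum over $q,q'$ proves (1). Statement (2) follows in the same way from Lemma 3.4. Statement (3) follows from Lemma 2.5 and Theorem 3.5. □

The same proof covers every scheme built from the operations in Theorem 3.5 with prescribed parameters and a common solution. Examples are the algorithm of [16] and products, in any prescribed order, of resolvents of functions with a common minimizer.

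**Example 3.7.** Fix $0<r<\pi/2$ and $\varepsilon>0$ with $r+2\varepsilon<\pi/2$. In $S^2$, put

$$\gamma_\theta(s)=(\cos\theta\cos s,\ \sin s,\ \sin\theta\cos s),\qquad K=\gamma_0([-\varepsilon,\varepsilon]),\qquad K'=\gamma_r([-\varepsilon,\varepsilon]).$$

The convex hull $X$ of $K\cup K'$ is compact and admissible. Let $g$ be the indicator function of $K$. Then $R_\lambda$ is the metric projection onto $K$. For small $|s|$,

$$R_\lambda\gamma_r(s)=\gamma_0(f(s)),\qquad\tan f(s)=\frac{\tan s}{\cos r}.$$

Since $f'(0)=\sec r>1$, the resolvent is not nonexpansive.

(a) *The bound is optimal.* Let $T_1=T_2=I$, so that $\Omega=K$, and take any parameters as in Lemma 2.5. The iterates move along $[x_1,R_\lambda x_1]$ towards its endpoint, so $Q=R_\lambda$. Take $x_1=\gamma_r(s)$ and $x_1'=\gamma_r(-s)$ with small $s>0$. Then

$$\cos d(x_1,\Omega)=\cos d(x_1',\Omega)=\sqrt{\cos^2r\cos^2s+\sin^2s}=\frac{\sin s}{\sin f(s)}.$$

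So the limits satisfy (1.3) with equality. Also, $d(\gamma_r(0),\Omega)=r$, and the local Lipschitz constant of $Q$ at $\gamma_r(0)$ is $\sec r$.

(b) *The hypothesis $\Omega\ne\emptyset$ is needed.* Let $T_2=I$ and $T_1x=\gamma_r(\xi(x))$, where $\xi(x)$ is the arcsine of the second coordinate of $x$, truncated to $[-\varepsilon,\varepsilon]$. Then $T_1$ is nonexpansive, and $F(T_1)=K'$ does not meet $K$. For constant $\alpha,\beta\in(0,1)$ and small $|s|$, one step sends $\gamma_r(s)$ to

$$\gamma_r\big((1-\alpha\beta)s+\alpha\beta f(s)\big).$$

Hence the local Lipschitz constant of $x_1\mapsto x_{n+1}$ at $\gamma_r(0)$ is at least $\big(1+\alpha\beta(\sec r-1)\big)^n$.

Finally, we show that (H) is the exact condition on the penalty.

**Theorem 3.8.** *For a penalty $\varphi$, the following are equivalent.*

(A) *$\varphi$ satisfies (H).*

(B) *In every admissible complete CAT(1) space, for every proper convex $g$ and every $\lambda>0$, proximal points $z,z'$ of $x,x'$ satisfy $\delta_{q,q'}(z,z')\le\delta_{q,q'}(x,x')$ for all $q,q'\in\operatorname{argmin}g$.*

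(C) *On every compact convex admissible subset of $S^2$, for every proper lower semicontinuous convex $g$ and $\lambda=1$, proximal points $z,z'$ of $x,x'$ satisfy*
$$\cos d(x,\operatorname{argmin}g)\cos d(x',\operatorname{argmin}g)\,\sigma(z,z')^2\le\sigma(x,x')^2.$$

*Proof.* Lemma 3.2 gives (A)⇒(B), and (B)⇒(C) follows as in the proof of (3.7).

Suppose that (H) fails at $t$. We use the notation of Lemma 3.1 and put $\ell=\psi'(t)/\psi(t)$, so that $C|\ell|>1$. Fix $p\in(0,S)$, to be chosen small, and let $\varepsilon\to0$ with $\ell\varepsilon>0$. Put

$$t'=t+\varepsilon,\qquad D=\frac{C\ell\varepsilon}p,\qquad b=p\,\frac{C'\psi(t)}{C\psi(t')}.$$

Choose $z,z'\in S^2$ at distance $D$. Define $x,x'$ by (3.1) with $p'=-b$, $\nu=\sqrt{S^2-p^2}$ and $\nu'=\sqrt{S'^2-b^2}$. For small $|\varepsilon|$, these four points have pairwise positive inner products, so their convex hull $X$ is admissible.

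Let $\gamma$ be the unit speed geodesic from $z$ to $z'$. Define $g(\gamma(s))=s\,\psi(t)p/C$ for $0\le s\le D$, and $g=\infty$ off $[z,z']$. Then $\operatorname{argmin}g=\{z\}$. The functions

$$g(\gamma(s))+\Phi(\langle x,\gamma(s)\rangle)\quad\text{and}\quad g(\gamma(s))+\Phi(\langle x',\gamma(s)\rangle)$$

have derivative zero at $s=0$ and $s=D$, respectively. As $\varepsilon\to0$, their second derivatives tend uniformly on $[0,D]$ to $\Phi''(C)p^2+\psi(t)$, which is positive for small $p$. Hence $z$ and $z'$ are the proximal points of $x$ and $x'$.

Write $p=S\sin\theta$ and $b=S'\sin\theta'$ with acute angles $\theta,\theta'$. Then $\sin\theta'=\sin\theta\cdot\varphi'(t)/\varphi'(t')$, so

$$SS'-\nu\nu'-pb=SS'\big(1-\cos(\theta-\theta')\big)=\tfrac12M\varepsilon^2+o(\varepsilon^2),$$

where $M=\big(S\tan\theta\,\varphi''(t)/\varphi'(t)\big)^2$. Since $m=pC\ell\varepsilon+o(\varepsilon)$, we also have, up to terms $o(\varepsilon^2)$,

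$$\eta=\tfrac12\varepsilon^2,\qquad pb(1-\cos D)=\tfrac12C^2\ell^2\varepsilon^2,\qquad m\sin D=C^2\ell^2\varepsilon^2.$$

Substituting in (3.2) gives

$$\sigma(x,x')^2-CC'\sigma(z,z')^2=(1+M-C^2\ell^2)\,\varepsilon^2+o(\varepsilon^2).$$

Since $M\to0$ as $p\to0$, we can fix $p$ so small that the coefficient is negative. As $\sigma(z,z')^2\sim(C\ell\varepsilon/p)^2$, the ratio $\sigma(x,x')^2/\sigma(z,z')^2$ tends to a limit less than $C^2$. But $\cos d(x,z)\cos d(x',z)\to C^2$. So (C) fails for small $|\varepsilon|$. □

## 4. Some Applications

In this section we make the following assumptions.

(A₁) $\kappa>0$, and $X$ is a complete CAT(κ) space in which all distances are less than $\pi/(2\sqrt\kappa)$.

(A₂) $g$ is proper, lower semicontinuous and convex, $T_1,T_2$ are nonexpansive, and $\Omega\ne\emptyset$.

(A₃) $x_{n+1}=W_nx_n$, where $W_n$ is given by (3.8) with $\alpha_n,\beta_n\in[0,1]$ and $\lambda_n>0$, and where $d$ is replaced by $\sqrt\kappa\,d$ in (1.1).

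Put

$$\sigma_\kappa=\frac2{\sqrt\kappa}\sin\frac{\sqrt\kappa\,d}2,\qquad L(r)=\sec(\sqrt\kappa\,r).$$

Note that $\frac{2\sqrt2}{\pi}d\le\sigma_\kappa\le d$. Applying Theorem 3.5 to $(X,\sqrt\kappa\,d)$ gives the first corollary.

**Corollary 4.1.** *Assume (A₁)–(A₃), and let $0\le r<\pi/(2\sqrt\kappa)$. Every finite composition of the $W_n$ maps the set $\{x:d(x,\Omega)\le r\}$ into itself and is $L(r)$-Lipschitz on it for $\sigma_\kappa$.*

Next, we show that computational errors accumulate only additively.

**Corollary 4.2.** *Assume (A₁)–(A₃). Let $u_1=x_1$ and $d(u_{n+1},W_nu_n)\le\varepsilon_n$. Suppose that $r=d(x_1,\Omega)+\sum_n\varepsilon_n<\pi/(2\sqrt\kappa)$. Then*

$$\sigma_\kappa(u_{n+1},x_{n+1})\le L(r)\sum_{k=1}^n\varepsilon_k.$$

*Proof.* By induction, all the points $u_k$ and $W_ku_k$ are within distance $r$ of $\Omega$. Put $V_k=W_n\cdots W_{k+1}$ and $V_n=I$. By Corollary 4.1,

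$$\sigma_\kappa(V_ku_{k+1},V_{k-1}u_k)=\sigma_\kappa(V_ku_{k+1},V_kW_ku_k)\le L(r)\varepsilon_k.$$

Sum over $1\le k\le n$, noting that $V_0u_1=x_{n+1}$. □

The following rate needs neither compactness nor a regularity condition of the kind used in [14].

**Corollary 4.3.** *Assume (A₁)–(A₃) with constant parameters $\alpha\in(0,1)$, $\beta\in[0,1]$ and $\lambda>0$. Put $r=d(x_1,\Omega)$. Then*

$$\sigma_\kappa(x_n,x_{n+1})\le L(r)\sqrt{\frac{2\alpha\log L(r)}{(1-\alpha)\kappa n}},\qquad d(x_n,x_{n+1})=o(n^{-1/2}).$$

*Proof.* By scaling, we may take $\kappa=1$. Let $q\in\Omega$ and $l=d(x_n,T_2y_n)$. Theorem 3.5 gives $h_q(T_2y_n)\ge h_q(x_n)$. By (2.1) and the inequality $\tan s\ge s$,

$$\log\frac{h_q(x_{n+1})}{h_q(x_n)}\ge\log\frac{\cos((1-2\alpha)l/2)}{\cos(l/2)}=\int_{|1-2\alpha|l/2}^{l/2}\tan s\,ds\ge\frac{\alpha(1-\alpha)}2\,l^2.$$

Since $d(x_n,x_{n+1})=\alpha l$, summing and optimizing over $q$ gives

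$$\sum_k d(x_k,x_{k+1})^2\le\frac{2\alpha}{1-\alpha}\log L(r).$$

The step mapping does not depend on $n$, so Corollary 4.1 yields

$$\sigma(x_n,x_{n+1})\le L(r)\,\sigma(x_k,x_{k+1})\qquad(k\le n).$$

Averaging the squares over $1\le k\le n$ proves the first claim. Averaging over $n/2\le k\le n$ proves the second. □

The strong convergence criteria of [18] use condition Q or demicompactness. Symmetry can replace both, by an adaptation of the argument of Baillon, Bruck and Reich [3] for odd mappings.

**Corollary 4.4.** *Assume (A₁)–(A₃) with $\kappa=1$ and constant parameters $\alpha,\beta\in(0,1)$, $\lambda>0$. Let $X$ be a closed convex subset of the unit sphere of a real Hilbert space. Let $q\in\Omega$ and $\tau x=2\langle x,q\rangle q-x$. If $\tau X=X$, $g\circ\tau=g$ and $T_i\tau=\tau T_i$ for $i=1,2$, then $\{x_n\}$ converges strongly to a point of $\Omega$.*

*Proof.* The step mapping commutes with $\tau$ and belongs to $\mathcal N(\Omega)$. The numbers $c_n=\langle x_n,q\rangle$ are nondecreasing, with limit $c>0$. Put

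$$a_{n,k}=\delta_{q,q}(x_n,x_{n+k})^2,\qquad b_{n,k}=\delta_{q,q}(\tau x_n,x_{n+k})^2.$$

Then $b_{n,k}$ is nonincreasing in $n$. Since $x_n+\tau x_n=2c_nq$, we have

$$a_{n,k}+b_{n,k}=\frac4{c_nc_{n+k}}-4.$$

For fixed $k$, Corollary 4.3 gives $a_{n,k}\to0$, so $b_{n,k}$ decreases to $4c^{-2}-4$. Consequently,

$$\sigma(x_n,x_{n+k})^2\le a_{n,k}\le4\,(c_n^{-2}-c^{-2})\qquad\text{for all }k.$$

Thus $\{x_n\}$ is a Cauchy sequence. Its limit is also its Δ-limit, which lies in $\Omega$ by Lemma 2.5. □

## 5. Conclusion

In an admissible complete CAT(1) space with $\Omega\ne\emptyset$, every step of the algorithm (1.2) is nonexpansive for the weighted distances (1.4). This gives the optimal bound (1.3), whatever the parameters and the number of steps. Condition (H) characterizes the penalties whose proximal points obey this bound. For penalties that violate (H), such as $\tan^2t$, we have not determined the best uniform constant.
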